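\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Limits of Subspace Clustering\\ via Ordered Weighted $\ell_1$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many correct neighbors an Ordered Weighted $\ell_1$ (OWL) regression can select without error, and how many such regressions subspace clustering needs. Let $N$ random points be divided equally among $L=N^{o(1)}$ subspaces of dimension $d\gg\log N$ and maximum affinity $\alpha\in(0,1)$. We prove that one regression can make $N^{1-\alpha^2-o(1)}$ true discoveries and no false ones. For $\alpha<1/\sqrt2$, running $N^{\alpha^2/(1-\alpha^2)+o(1)}$ regressions gives a graph whose components are exactly the clusters. No choice of OWL weights improves either exponent. For affinity of order $1/\sqrt{\log N}$ and $d\ge\log^3N$, we find the exact limit of the best true positive rate and show that $O(L\log N)$ regressions suffice. None of these results assumes a lower bound on the number of points per dimension. The earlier guarantee of Oswal and Nowak requires vanishing affinity and, for a fixed small ramp slope, a sample exponential in $d$.
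\end{abstract}

\section{Introduction}
In subspace clustering, unlabeled points from a union of linear subspaces must be sorted by the subspace they came from. Sparse Subspace Clustering (SSC) \cite{ssc} does this with one sparse regression per point. Oswal and Nowak \cite{on} proposed OWL Subspace Clustering (OSC), which regresses only $k\ll N$ of the $N$ points and uses a penalty that selects many neighbors at once. The method is useful to the extent that one regression can select many points of its own subspace and none of the others.

The two theorems of \cite{on} address this question. For a subspace of dimension $d$ with $N_\ell$ points, the first excludes false discoveries when the affinity satisfies
\begin{equation}\label{eq:old1}
\alpha_\ell\le\kappa_0\,\frac{\bar w}{w_1}\,\frac{\sqrt{\log(N_\ell/d)}}{\log N},
\end{equation}
where $w_1$ is the largest weight and $\bar w$ is an average of the last weights. The second concerns weights that form a ramp of length $r$ and slope $\Delta$. It shows that the $r$ largest coefficients have equal magnitude if, in addition,
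\begin{equation}\label{eq:old2}
N_\ell>\kappa_1\Delta^{-d}\log(\Delta^{-d}/\delta).
\end{equation}
These theorems do not show that the solution is nonzero or that few regressions recover the clusters. Moreover, for any tuning they certify at most $O(N_\ell^{1/2+1/(2d)})$ true discoveries (Section~\ref{sec:main}).

We strengthen both theorems, add a guarantee for the whole algorithm, and prove matching converses. For clusters of equal size and dimension, the results are as follows. A star marks an entry that is optimal over all OWL weights.
\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Regime & True discoveries, no false ones & Regressions for an exact graph\\\hline
\cite{on}: \eqref{eq:old1} and \eqref{eq:old2} & $O(N_\ell^{1/2+1/(2d)})$ & $L$, orthogonal case only\\\hline
$\alpha$ fixed, $d\gg\log N$ & $N^{1-\alpha^2+o(1)}$ $(\star)$ & $N^{\alpha^2/(1-\alpha^2)+o(1)}$ if $\alpha^2<\frac12$ $(\star)$\\
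$\alpha\sqrt{2\log N}\to\tau$, $d\ge\log^3N$ & $(2\bar\Phi(\tau)+o(1))N_\ell$ $(\star)$ & $O(L\log N)$\\
$d$ fixed, angles bounded below & order $N_\ell$ & any $k\gg L\log L$\\\hline
\end{tabular}
\end{center}
Here $\bar\Phi$ is the standard normal upper tail, and a graph is exact if its components are the clusters.

\subsection{Relation to prior work}
The closest work is \cite{on}, whose algorithm, ramp weights and dual feasibility approach we keep. Condition \eqref{eq:old1} extends the bound of Soltanolkotabi and Cand\`es for SSC \cite{geo}. Noisy versions appear in \cite{robust,noisy}, and \cite{robust} guarantees of order $d/\log(N_\ell/d)$ true discoveries. Thresholding inner products yields a constant fraction of correct neighbors when $\alpha\lesssim1/\log N$ \cite{tsc}, and a greedy method clusters exactly when $\alpha^2\lesssim\log N_\ell/(\log(dL)\log(dN))$ \cite{nsn}. The tension between correct and numerous edges is described geometrically for the elastic net in \cite{ensc}. Among scalable methods, \cite{s5c} subsamples the dictionary. The method of \cite{sbsc} thresholds inner products around a few sampled points, and its sufficient conditions use quantiles of the spherical marginal, as ours do. Guarantees at constant affinity are known for other algorithms, such as $K$-subspaces \cite{kss}. Our contribution is the sharp relation between affinity, discoveries and regressions for OWL.

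The main tool comes from scenario optimization. Campi and Garatti \cite{gc,cg} showed that, for a stable rule, the fraction of active sample points estimates the probability that a fresh point is active. Lemma~\ref{lem:stable} is a version of their theorem, proved with their binomial identities. We show that it applies to every OWL regression once the tail of the weights is flattened. The counting in Lemma~\ref{lem:slab} and in the proof of Theorem~\ref{thm:graph} follows the sample compression idea of \cite{lw}. Lemma~\ref{lem:max} follows from a known formula for the density of a Gaussian maximum \cite{cck}.

\subsection{Review of SSC}
The penalized form of SSC takes a data point $y$, collects the other points as the columns of $X$, and minimizes $\frac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1$. It joins $y$ to the points with nonzero coefficients and partitions the resulting graph. For points in general position, a Lasso solution confined to a $d$-dimensional subspace has at most $d$ nonzero entries. An exact graph therefore needs at least $N/(d+1)$ Lasso regressions.

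\subsection{OWL norm and its clustering property}
For weights $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$, the OWL norm \cite{zeng,slope} is $\Omega_w(\beta)=\sum_jw_j|\beta|_{[j]}$, where $|\beta|_{[1]}\ge|\beta|_{[2]}\ge\cdots$ are the sorted magnitudes. We study
\begin{equation}\label{eq:owl}
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\Omega_w(\beta).
\end{equation}
Write $W_j=w_1+\dots+w_j$. The OWL-Ramp weights of \cite{on}, and the area of their ramp, are
\[
w_j=\lambda+(r-j+1)_+\Delta,\qquad \Gamma=\Delta r(r+1)/2\qquad(\lambda,\Delta>0).
\]
For these weights $W_j\le j\lambda+\Gamma$, with equality when $j\ge r$.

OWL gives equal coefficients to columns that are very close to each other \cite{fn}, and chaining this fact across the sphere is what leads to \eqref{eq:old2}. We use a different mechanism. If exactly $b$ columns share the largest magnitude, their correlations with the residual must sum to $W_b$. When the leading weights are large, no small group of columns can reach this sum, so a large group must share the top magnitude even if its members are far apart.

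\subsection{Orthogonal subspaces example}
For intuition, take orthogonal subspaces and $r=1$, so that the penalty is $\lambda\|\beta\|_1+\Gamma\|\beta\|_\infty$. A nonzero solution with residual $\nu$ selects the points in the two caps $|\ip x\nu|\ge\lambda$. The size of the caps is set by $\sum_j(|\ip{x_j}\nu|-\lambda)_+=\Gamma$, so they can be tuned to hold any fraction of the cluster, whatever its dimension. When the subspaces are tilted toward each other, the caps must also avoid all foreign points. Our results measure how large they can then be.

\section{Algorithm}\label{sec:alg}
We analyze OSC as proposed in \cite{on}, with distinct seeds.
\begin{enumerate}\itemsep0pt
\item Choose a uniformly random set of $k$ indices, called seeds, independently of the data.
\item For each seed $i$, solve \eqref{eq:owl} with $y=x_i$ and the other $N-1$ points as columns. Store the solution in column $i$ of an $N\times N$ matrix $B$ whose other entries are zero.
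\item Apply spectral clustering to the graph with adjacency matrix $|B|+|B|^T$.
\end{enumerate}

\section{Theoretical results}
We fix the model, state four finite-sample theorems and their sharp asymptotic form, and then give the proofs. The proofs of the lemmas are in the Appendix.

\subsection{Notation and model}
We use the semi-random model of \cite{geo}. The subspaces $\cS_1,\dots,\cS_L\subset\R^n$ are fixed, with $L\ge2$, dimensions $d_\ell\ge3$ and orthonormal bases $U_\ell$. The $N$ points are independent, and $N_\ell\ge2$ of them are uniform on the unit sphere of $\cS_\ell$. The weights are deterministic. When a point $y\in\cS_\ell$ is regressed, we write $d=d_\ell$ and $m=N_\ell-1$. The set $\cT$ indexes the other $m$ points of $\cS_\ell$, and $\bar w$ is the average of $w_{m+1},\dots,w_{N-1}$. Unmarked norms are Euclidean or operator norms.

\begin{definition}
The affinity of two subspaces is $\alpha_{\ell\ell'}=\|U_{\ell'}^TU_\ell\|_F/\sqrt{d_\ell\wedge d_{\ell'}}$, and the cosine of their smallest principal angle is $\mu_{\ell\ell'}=\|U_{\ell'}^TU_\ell\|$. For $\delta\in(0,1/3)$, put
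\[
\alpha^\pm_{\ell\ell'}=\frac{\|U_{\ell'}^TU_\ell\|_F\pm4\mu_{\ell\ell'}\sqrt{\log(L/\delta)}}{\sqrt{d_{\ell'}}},\qquad
\omega=\sqrt{\frac{2\log(4N/\delta)}{d}}.
\]
The maxima of $\alpha_{\ell\ell'},\mu_{\ell\ell'},\alpha^+_{\ell\ell'}$ over $\ell'\ne\ell$ are denoted by $\alpha_\ell,\mu_\ell,\alpha_\ell^+$.
\end{definition}

For $x$ uniform on the unit sphere of $\R^d$ and a fixed unit vector $u$, let
\[
\xi=\sqrt d\,|\ip xu|,\qquad Q_d(t)=\P(\xi>t),\qquad \psi_d(t)=\E(\xi/t-1)_+ .
\]
On $(0,\sqrt d)$ both functions are continuous and strictly decreasing, $Q_d$ from $1$ to $0$ and $\psi_d$ from $\infty$ to $0$.

\begin{definition}
If $m>d$, an integer $h$ is admissible when $8d\log(2em/d)\le h<(m-d)/2$. For such $h$, put
\[
t_h=Q_d^{-1}\Big(\frac{2h}{m-d}\Big),\qquad R_h=\frac{\sqrt d}{t_h}\cdot\frac{W_h}{h}.
\]
The value $h=\infty$ is admissible for all $m$ and $d$, with $R_\infty=1$.
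\end{definition}
The number $R_h$ will bound the norm of the residual.

\subsection{Performance metrics}
As in \cite{robust,on}, a nonzero coefficient is a \emph{true discovery} if its column was drawn from the subspace of $y$, and a \emph{false discovery} otherwise. For a solution $\beta$, let $s$ be the size of its support and let $M=\{j:|\beta_j|=\|\beta\|_\infty\}$. The graph of OSC is \emph{exact} if its connected components are the $L$ true clusters. In that case the cluster indicators span the null space of the Laplacian, and spectral clustering makes no error.

\subsection{Main results}\label{sec:main}
\begin{theo}[No false discoveries]\label{thm:false}
Let the weights be arbitrary and $h$ admissible. If
\begin{equation}\label{eq:cond1}
R_h\min\{\omega\alpha_\ell^+,\ \mu_\ell\}<\bar w,
\end{equation}
then with probability at least $1-2\delta-e^{-h/8}$ no solution of \eqref{eq:owl} has a false discovery.
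\end{theo}

This contains the guarantee \eqref{eq:old1}, up to the value of $\kappa_0$, whenever $\bar w>0$ and $\rho=N_\ell/d$ exceeds a numerical constant. To see this, take $\delta=N^{-2}$ and $h=\lceil8\sqrt{N_\ell d}\rceil$. Then \eqref{eq:tail} below gives $t_h\ge\frac12\sqrt{d\wedge\log\rho}$. Now use $\alpha_\ell^+\lesssim\alpha_\ell\sqrt{\log N}$ if $\log\rho\le d$, and $\mu_\ell\le\alpha_\ell\sqrt d$ otherwise. There are two gains. The weight $w_1$ is replaced by the average $W_h/h$. Also, for equal dimensions and $\alpha_\ell^2d\ge\log N$ we have $\alpha_\ell^+\lesssim\alpha_\ell$, so the factor $\log N$ in \eqref{eq:old1} becomes $\sqrt{\log N}$.

\begin{theo}[Many true discoveries]\label{thm:true}
Let $h$ be admissible, let $0<\epsilon\le1/4$, and use OWL-Ramp weights with $r\le h\wedge m$. Define $t$, $p$ and $c$ by
\[
\Gamma=(1+\epsilon)\lambda m\,\psi_d(t),\qquad p=Q_d(t),\qquad c=\lambda\sqrt d/t.
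\]
Suppose that \eqref{eq:cond1} holds (here $\bar w=\lambda$) and that
\begin{equation}\label{eq:cond2}
c\le1-2\epsilon,\qquad \lambda+\Gamma/r\ge R_h\,\omega .
\end{equation}
Let $\pi_\ell=3\delta+e^{-h/8}+3e^{-\epsilon^2mp/6}$. With probability at least $1-\pi_\ell$, every solution of \eqref{eq:owl} is nonzero, has no false discovery, and satisfies
\[
s\ge(1-2\epsilon)mp,\qquad |M|\ge\max\{r,\ s-d\}.
\]
\end{theo}

With $h=\infty$ the theorem applies even when $N_\ell<d$. The second inequality in \eqref{eq:cond2} then holds as soon as $\Delta\ge2\omega/r$, whereas \eqref{eq:old2} forces $\Delta\gtrsim N_\ell^{-1/d}$. The new requirement is the weaker one except for short ramps, $r\lesssim\omega N_\ell^{1/d}$. The difference matters because, by Lemma~\ref{lem:opt}, a nonzero solution with $|M|\ge r$ and no false discovery has $\Delta r^2/2\le W_{|M|}\le N_\ell$. Under \eqref{eq:old2} this gives the ceiling $r\lesssim N_\ell^{1/2+1/(2d)}$ mentioned in the introduction.

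\begin{theo}[Converse for all weights]\label{thm:conv}
Let the weights be arbitrary and let $0<\epsilon\le1$. Suppose $\ell'\ne\ell$ has $\alpha^-_{\ell\ell'}>0$ and $N_{\ell'}>\log(1/\delta)$, and put
\[
t_*=\alpha^-_{\ell\ell'}\;Q_{d_{\ell'}}^{-1}\big(\log(1/\delta)/N_{\ell'}\big).
\]
With probability at least $1-3\delta$, every solution of \eqref{eq:owl} without false discoveries satisfies
\[
s\le(1+\epsilon)\,m\,Q_d(t_*)+1+2\epsilon^{-1}\log(N/\delta).
\]
\end{theo}

\begin{theo}[Exact graph from few regressions]\label{thm:graph}
Suppose the hypotheses of Theorem~\ref{thm:true} hold in every subspace. For each $\ell$, using its values of $d,t,c,h$, put
\[
\omega_0=\sqrt{\frac{8\log N}d},\qquad \eta=\omega_0+\sqrt{8(1-c/R_h)_+},\qquad
q=\bar\Phi\Big(\frac{(1+\omega_0)t+\sqrt{8\eta\log N}}{\sqrt{1-\eta}}\Big),
\]
and assume $\eta<1$ and $k\ge16(N/N_\ell)\,q^{-1}\log N$. Then the graph of OSC is exact with probability at least $1-k\max_\ell\pi_\ell-2/N$.
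\end{theo}

For the asymptotic statement, let $N\to\infty$ with $d_\ell=d$, $N_\ell=N/L$ and $L=N^{o(1)}$. Put $\alpha=\max_\ell\alpha_\ell$. Statements about one regression refer to a point in a subspace with $\alpha_\ell=\alpha$, and ``$s_0$ clean discoveries'' means at least $s_0$ true discoveries and no false one. A goal is \emph{attainable} if some sequence of OWL-Ramp weights achieves it with probability tending to one. It is \emph{unattainable} if every sequence of OWL weights achieves it with probability tending to zero. Both are meant regardless of which minimizers are returned.

\begin{theo}[Sharp thresholds]\label{thm:sharp}
In (a) and (b), let $\alpha,\gamma\in(0,1)$ be fixed and let $d/\log N\to\infty$.
\begin{enumerate}\itemsep0pt
\item[(a)] $N^{1-\gamma}$ clean discoveries are attainable if $\gamma>\alpha^2$, even with $|M|\ge N^{1-\gamma}$. They are unattainable if $\gamma<\alpha^2$.
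\item[(b)] An exact graph from $k=\lceil N^\gamma\rceil$ regressions is attainable if $\gamma>\alpha^2/(1-\alpha^2)$. It is unattainable if $\gamma<\alpha^2/(1-\alpha^2)$.
\item[(c)] Let $\alpha\sqrt{2\log N}\to\tau\in[0,\infty)$ and $d\ge\log^3N$, and fix $p_0>0$. Then $p_0N/L$ clean discoveries are attainable if $p_0<2\bar\Phi(\tau)$ and unattainable if $p_0>2\bar\Phi(\tau)$. An exact graph is attainable with $k=\lceil C_\tau L\log N\rceil$, where $C_\tau$ depends only on $\tau$.
\item[(d)] Let $d$ be fixed and $\max_\ell\mu_\ell\le\mu$ for a fixed $\mu<1$. Then $p_0N/L$ clean discoveries are attainable for some $p_0=p_0(d,\mu)>0$. An exact graph is attainable whenever $k/(L\log L)\to\infty$.
\end{enumerate}
\end{theo}

For example, at affinity $1/2$ one regression can find about $N^{3/4}$ neighbors without error, and about $N^{1/3}$ regressions are necessary and sufficient for an exact graph. The exponent in (b) exceeds $\alpha^2$ because all $k$ regressions must avoid false discoveries at once.

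\subsection{Choice of hyper-parameters}\label{sec:tune}
The number of discoveries is governed by the ratio $\Gamma/(\lambda m)$. To aim for a true positive rate $Q_d(t)$, take $h=\infty$, $\epsilon=\log^{-2}N$ and
\begin{equation}\label{eq:tune}
\lambda=\frac{(1-2\epsilon)t}{\sqrt d},\qquad \Gamma=(1+\epsilon)\lambda m\psi_d(t),\qquad r=\Big\lfloor\frac{\Gamma}{2\omega}\Big\rfloor,\qquad \Delta=\frac{2\Gamma}{r(r+1)}.
\end{equation}
Here $\Gamma/\omega\asymp m\,\E(\xi-t)_+/\sqrt{\log(N/\delta)}$, and $r\le m$ because $\Gamma\le m/\sqrt d$. Provided $r\ge1$, condition \eqref{eq:cond2} holds. Condition \eqref{eq:cond1} holds if $\mu_\ell<\lambda$ or if
\begin{equation}\label{eq:tcond}
\alpha_\ell^+\sqrt{2\log(4N/\delta)}<(1-2\epsilon)t.
\end{equation}
This tuning gives all the attainability claims of Theorem~\ref{thm:sharp}. It makes the residual nearly parallel to $y$, so OWL acts much like thresholding \cite{tsc}; the converses show that other weights do no better. If $d\le N^{1-\gamma}$, the overall scale needs no tuning: in (a) and (b) the weights may be multiplied by any factor in $(0,1]$ (Appendix~\ref{app:scale}).

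\subsection{Proof of Theorem \ref{thm:false}}
We use standard concentration facts \cite{ledoux,vershynin}. A uniform point $x$ of the unit sphere of $\R^d$ satisfies $\E e^{\ip xv}\le e^{\|v\|^2/(2d)}$. A $1$-Lipschitz function of $x$ has variance at most $1/(d-1)$ and exceeds its mean by $a$ with probability at most $e^{-(d-1)a^2/2}$. For a $1$-Lipschitz function of a standard Gaussian vector, the corresponding bound is $e^{-a^2/2}$. We also have
\begin{equation}\label{eq:tail}
\bar\Phi\big(t/\sqrt{1-t^2/d}\,\big)\le Q_d(t)\le2e^{-t^2/2}\qquad(0\le t<\sqrt d).
\end{equation}
For the lower bound, write $\xi^2=dZ^2/(Z^2+\chi^2_{d-1})$ with $Z$ standard normal and use $\P(\chi^2_{d-1}\le d)\ge1/2$.

If $u$ is uniform on the sphere of $\cS_\ell$, then $\|U_{\ell'}^Tu\|$ is $\mu_{\ell\ell'}$-Lipschitz with second moment $\|U_{\ell'}^TU_\ell\|_F^2/d$. Hence each of the inequalities
\begin{equation}\label{eq:proj}
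\alpha^-_{\ell\ell'}\le\sqrt{d/d_{\ell'}}\;\|U_{\ell'}^Tu\|\le\alpha^+_{\ell\ell'}
\end{equation}
fails with probability at most $\delta/L$.

For a set $I$ of columns, the \emph{problem on $I$} is \eqref{eq:owl} with $\beta$ supported in $I$. Let
\[
K_I=\Big\{v:\ \sum_{j\in J}|\ip{x_j}v|\le W_{|J|}\ \text{ for all }J\subseteq I\Big\}.
\]

\begin{lemma}\label{lem:opt}
All solutions on $I$ have the same residual $\nu(I)$. It is the projection of $y$ onto $K_I$, and $0<\|\nu(I)\|\le1$. Let $\beta$ be a solution and $z=X_I^T\nu(I)$. Then $\ip z\beta=\Omega_w(\beta)$. Every nonempty set $J=\{j:|\beta_j|>a\}$ with $a\ge0$ satisfies
\[
\sum_{j\in J}|z_j|=W_{|J|},\qquad |z_j|\ge w_{|J|}\ \ (j\in J),\qquad |z_j|\le w_{|J|+1}\ \ (j\in I\setminus J).
\]
\end{lemma}

The next lemma is the dual feasibility condition of \cite{on}.

\begin{lemma}\label{lem:dual}
Let $I\subset I'$. Suppose that, for each $j\in I'\setminus I$, $|\ip{x_j}{\nu(I)}|$ is less than the average of $w_{|I|+1},\dots,w_{|I'|}$. Then every solution on $I'$ is supported in $I$.
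\end{lemma}

The third lemma replaces the inradius estimate used in \cite{geo,on}.

\begin{lemma}\label{lem:slab}
For finite admissible $h$, let $\cE_h$ be the event that every unit vector $u\in\cS_\ell$ has $\sqrt d\,|\ip{x_j}u|>t_h$ for at least $h$ indices $j\in\cT$. Then $\P(\cE_h)\ge1-e^{-h/8}$.
\end{lemma}

Let $\cE_\infty$ be the sure event. From now on, $\nu=\nu(\cT)\in\cS_\ell$ and $u=\nu/\|\nu\|$. For finite $h$, the event $\cE_h$ and $\nu\in K_\cT$ give $h\,t_h\|\nu\|/\sqrt d\le W_h$. Thus $\|\nu\|\le R_h$ on $\cE_h$ for every admissible $h$.

Rotating all the points of $\cS_\ell$ rotates $\nu$. So, as in \cite{geo}, $u$ is uniform on the sphere of $\cS_\ell$ and independent of the other clusters. By \eqref{eq:tail} and \eqref{eq:proj}, with probability at least $1-2\delta$ every point $x_j$ of another cluster has $|\ip{x_j}u|\le\omega\alpha_\ell^+$. The bound $|\ip{x_j}u|\le\mu_\ell$ always holds. Hence \eqref{eq:cond1} gives $|\ip{x_j}\nu|<\bar w$ for all these points, and Lemma~\ref{lem:dual} applies.\qed

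\subsection{Proof of Theorem \ref{thm:true}}
We start with the new clustering property.

\begin{lemma}\label{lem:top}
For OWL-Ramp weights, assume $r\le h\wedge m$ and $\lambda+\Gamma/r\ge R_h\omega$. The probability that $\cE_h$ holds and some nonzero solution on $\cT$ has $|M|<r$ is at most $\delta$.
\end{lemma}

To count discoveries we must handle the dependence of $\nu$ on the sample. Consider a measurable rule $D$ that assigns a subset $D(I)$ of the sphere to each finite set $I$ of its points. Call $D$ \emph{stable} if $D(I)=D(I')$ whenever $I\subset I'$ and $I'\setminus I$ is disjoint from at least one of $D(I)$ and $D(I')$.

\begin{lemma}[after \cite{gc,cg}]\label{lem:stable}
Let $D$ be stable and let $I$ consist of $m\ge1$ independent uniform points. Put $a=|I\cap D(I)|$, and let $V$ be the uniform probability of $D(I)$. For $0<\epsilon\le1$ and $\Lambda>0$, each of the two inequalities
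\[
(1-\epsilon)mV-\Lambda/\epsilon\ \le\ a\ \le\ (1+\epsilon)mV+1+2\Lambda/\epsilon
\]
fails with probability at most $e^{-\Lambda}$.
\end{lemma}

Fix $y$, and extend the weights to an infinite sequence by repeating the last one. If all weights are at least $\lambda\ge0$, then
\begin{equation}\label{eq:rule}
D(I)=\{x\in\cS_\ell:\ \|x\|=1,\ |\ip x{\nu(I)}|\ge\lambda\}
\end{equation}
is stable. Indeed, every solution on $I'$ is supported in $I$, by Lemma~\ref{lem:dual} if $I'\setminus I$ avoids $D(I)$, and by Lemma~\ref{lem:opt} if it avoids $D(I')$. For this rule $V=Q_d(\lambda\sqrt d/\|\nu(I)\|)$.

\begin{lemma}\label{lem:H}
Let $H(v)=\sum_{j\in\cT}(\sqrt d\,|\ip{x_j}y|/v-1)_+$, where $0<v<\sqrt d$. For $0<\epsilon\le1$, each of the inequalities $(1-\epsilon)m\psi_d(v)<H(v)<(1+\epsilon)m\psi_d(v)$ fails with probability at most $e^{-\epsilon^2mQ_d(v)/6}$.
\end{lemma}

We work on the events in the proof of Theorem~\ref{thm:false}, so that every solution is a solution on $\cT$. We also exclude the bad event of Lemma~\ref{lem:top}. Since $\psi_d(ct)\ge\psi_d(t)/c$ and $(1-\epsilon)/c\ge1+\epsilon$, Lemma~\ref{lem:H} gives $\lambda H(t)\le\Gamma<\lambda H(ct)$ outside an event of probability $2e^{-\epsilon^2mp/6}$. Written out, this is
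\begin{equation}\label{eq:budget}
\sum_{j\in\cT}(c|\ip{x_j}y|-\lambda)_+\ \le\ \Gamma\ <\ \sum_{j\in\cT}(|\ip{x_j}y|-\lambda)_+ .
\end{equation}
The right inequality and $W_j\le j\lambda+\Gamma$ show that $y\notin K_\cT$. So every solution $\beta$ is nonzero, and $|M|\ge r$. This and the left inequality give
\[
\ip{cy}{X\beta}\le\lambda\|\beta\|_1+\Gamma\|\beta\|_\infty=\Omega_w(\beta)=\ip\nu{X\beta}.
\]
Since $X\beta=y-\nu$, we obtain $\ip{\nu-cy}{y-\nu}\ge0$, and so $\|y-\nu\|\le\|y-cy\|$. Therefore
\begin{equation}\label{eq:close}
\|y-\nu\|\le1-c,\qquad c\le\ip y\nu\le\|\nu\|\le R_h.
\end{equation}
In particular, the rule \eqref{eq:rule} has $V\ge p$. Apply Lemma~\ref{lem:stable} conditionally on $y$, with $\Lambda=\epsilon^2mp$. Outside an event of probability $e^{-\Lambda}$, at least $(1-2\epsilon)mp$ indices $j\in\cT$ have $|\ip{x_j}\nu|\ge\lambda$.

Almost surely all these indices are discoveries. Indeed, if $\beta_j=0$, then $\nu=\nu(\cT\setminus\{j\})$, and $|\ip{x_j}\nu|\le w_{s+1}=\lambda$ because $s\ge r$. Equality has probability zero, since $x_j$ is independent of $\nu(\cT\setminus\{j\})$.

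Finally, a discovery $j\notin M$ has $\lambda\le w_s\le|\ip{x_j}\nu|\le w_{|M|+1}=\lambda$. Almost surely no $d+1$ of the points, with any choice of signs, lie on an affine hyperplane of $\cS_\ell$. Hence $s-|M|\le d$.\qed

\subsection{Proof of Theorem \ref{thm:conv}}
For $1\le b\le m$, define the flattened weights $w^{(b)}=(w_1,\dots,w_b,w_b,w_b,\dots)$. We have $\Omega_{w^{(b)}}\ge\Omega_w$, with equality on vectors that have at most $b$ nonzero entries. So a solution for $w$ with support size $s\ge1$ is also a solution for $w^{(s)}$, with the same residual.

For each $b$, apply Lemma~\ref{lem:stable} to the rule \eqref{eq:rule} with weights $w^{(b)}$, level $w_b$ and $\Lambda=\log(N/\delta)$. By Lemma~\ref{lem:opt} the support lies in $D(\cT)$. A union bound over $b$ shows that, with probability at least $1-\delta$, every nonzero solution on $\cT$ satisfies
\begin{equation}\label{eq:calib}
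s\le(1+\epsilon)\,m\,Q_d\big(w_s\sqrt d/\|\nu\|\big)+1+2\epsilon^{-1}\log(N/\delta).
\end{equation}
Given $u$ satisfying the lower bound in \eqref{eq:proj}, the points of $\cS_{\ell'}$ independently have $\sqrt d\,|\ip{x_j}u|\ge t_*$ with probability at least $\log(1/\delta)/N_{\ell'}$. So such a point exists with probability at least $1-2\delta$. A nonzero solution without false discoveries has residual $\nu$ and does not select this point. Lemma~\ref{lem:opt} for the full problem then gives $t_*\|\nu\|/\sqrt d\le w_{s+1}\le w_s$. Substitute this into \eqref{eq:calib}.\qed

\subsection{Proof of Theorem \ref{thm:graph}}
By Chernoff's bound for sampling without replacement, every cluster has at least $8q^{-1}\log N$ seeds, except with probability $LN^{-2}\le1/N$. Condition on such a seed set. Assume the events in the proof of Theorem~\ref{thm:true} for every seed $i$, and write $\nu_i$ and $u_i$ for its residual and direction. Assume also that $|\ip{x_i}{x_j}|\le\omega_0$ for all distinct points of the same cluster; by \eqref{eq:tail} this fails with probability at most $N^{-2}$.

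No edge joins two clusters. By \eqref{eq:close}, $\|u_i-x_i\|^2\le2(1-c/R_h)$, so distinct seeds of one cluster have $\ip{u_i}{u_{i'}}\le\eta$. Any other point $x_j$ of the cluster that seed $i$ does not select has $\sqrt d\,|\ip{x_j}{u_i}|\le\lambda\sqrt d/c=t$.

Suppose a cluster is disconnected. Then it has a component $C$ containing at most half of its seeds. The seeds $i\notin C$ of this cluster select no point of $C$. Hence $u_i=u_i^C$, the direction of the residual of $x_i$ on the points of the cluster outside $C\cup\{i\}$. So the following event $E_C$ occurs: the vectors $u_i^C$ have pairwise inner products at most $\eta$, and $\max_i\sqrt d\,\ip{x_j}{u_i^C}\le t$ for all $j\in C$.

We bound $\P(E_C)$ for a fixed set $C$ by conditioning on the points outside $C$, which determine the $u_i^C$. Write a point of $C$ as $g/\|g\|$, with $g$ standard Gaussian in $\cS_\ell$. Then $\|g\|\le(1+\omega_0)\sqrt d$ except with probability $N^{-4}$. Slepian's inequality \cite{vershynin} says that raising the correlations of standard normal variables makes their maximum stochastically smaller. With independent standard normal $Z_0$ and $Z_i$, it gives
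\[
\P\Big(\max_i\ip g{u_i^C}\le(1+\omega_0)t\Big)\le\P\Big(\sqrt\eta\,Z_0+\sqrt{1-\eta}\,\max_iZ_i\le(1+\omega_0)t\Big).
\]
Splitting on the event $Z_0<-\sqrt{8\log N}$ bounds the right side by $N^{-4}+(1-q)^{4q^{-1}\log N}\le2N^{-4}$. The points of $C$ are independent, so $\P(E_C)\le(3N^{-4})^{|C|}\le N^{-3|C|}$. Summing over nonempty $C$ gives at most $\sum_{b\ge1}N^{-2b}\le2N^{-2}$. The failure probabilities add up to at most the stated bound.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We use the tuning \eqref{eq:tune} for attainability, and $\epsilon=\log^{-2}N$ in Theorem~\ref{thm:conv}. In (a) and (b), $\alpha^\pm_{\ell\ell'}=\alpha_{\ell\ell'}+o(1)$ whenever $\log(1/\delta)=O(\log N)$. Also, \eqref{eq:tail} gives $Q_d(v)=e^{-v^2/2}N^{o(1)}$ for $0\le v=O(\sqrt{\log N})$.

(a) Let $\delta=1/\log N$. If $\gamma>\alpha^2$, take $t=\sqrt{2\gamma'\log N}$ with $\alpha^2<\gamma'<\gamma$. Then \eqref{eq:tcond} holds for large $N$, and $mp=N^{1-\gamma'+o(1)}$. Since $\E(\xi-t)_+\ge Q_d(t+1)$, we have $r\ge N^{1-\gamma'-o(1)}$. Theorem~\ref{thm:true} gives attainability. For the converse, apply Theorem~\ref{thm:conv} to a pair of affinity $\alpha$. There $t_*=(\alpha+o(1))\sqrt{2\log N}$, so $s\le N^{1-\alpha^2+o(1)}$.

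(b) If $\gamma>\alpha^2/(1-\alpha^2)$, choose $\gamma'$ with $\alpha^2(1+\gamma)<\gamma'<\gamma$. Take $t=\sqrt{2\gamma'\log N}$ and $\delta=1/(k\log N)$. Again \eqref{eq:tcond} holds, and $k\pi_\ell\to0$. Since $\eta\to0$, we have $q=N^{-\gamma'+o(1)}$, and Theorem~\ref{thm:graph} applies. The converse is proved in Appendix~\ref{app:lower}.

(c) Let $\delta=1/(L\log^2N)$. Then $\log(4N/\delta)\sim\log N$ and $\alpha^\pm_{\ell\ell'}=\alpha_{\ell\ell'}+O(1/\log N)$. So \eqref{eq:tcond} holds eventually for each fixed $t>\tau$, while $r\to\infty$ and $Q_d(t)\to2\bar\Phi(t)$. Theorem~\ref{thm:true} with $t$ close to $\tau$ gives attainability. For $\tau>0$, Theorem~\ref{thm:conv} has $t_*\to\tau$ and gives the converse; for $\tau=0$ the converse is trivial. For the graph, take $t=\tau+1$. Since $\eta=\omega_0+4\sqrt\epsilon\le7/\log N$, the number $q$ is bounded below in terms of $\tau$. Apply Theorem~\ref{thm:graph}.

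(d) Take $\delta=N^{-2}$ and $t=\theta\sqrt d$ with $\theta=(1+\mu)/2$. Then $\lambda>\mu$ eventually, $p$ is a positive constant, $r\to\infty$ and $N\pi_\ell\to0$. So Theorem~\ref{thm:true} applies to all seeds at once. By \eqref{eq:close}, seed $i$ selects every other point of its cluster with $\ip{x_j}{x_i}>\lambda+2\epsilon$. For large $N$ this includes all such points within distance $\zeta=\sqrt{1-\theta}$.

Cover each sphere by a fixed finite family of closed caps of diameter $\zeta/2$. Every cap contains a seed, except with probability $CLe^{-k/(CL)}\to0$ for a constant $C=C(d,\mu)$. Each point is then equal or adjacent to a seed in its cap, and seeds in intersecting caps are equal or adjacent. Since the sphere is connected, so is each cluster.\qed

\section{Conclusion}
Flattening the weights turns any OWL regression into a stable rule, which ties the number of discoveries to the measure of two spherical caps. This gives the optimal number of clean discoveries and the optimal exponent for the number of regressions in OSC. The converses concern the penalized program \eqref{eq:owl} on noiseless data, with weights fixed in advance. They do not rule out that spectral clustering succeeds with fewer regressions on a graph that has some false edges.

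\appendix
\section*{Appendix}

\section{Properties of OWL}
\begin{proof}[Proof of Lemma \ref{lem:opt}]
For $\beta$ supported in $I$, let $J_a=\{j:|\beta_j|>a\}$. For any vector $z$,
\begin{equation}\label{eq:layers}
\Omega_w(\beta)=\int_0^\infty W_{|J_a|}\,da,\qquad \ip z\beta\le\int_0^\infty\sum_{j\in J_a}|z_j|\,da .
\end{equation}
It follows that $v\in K_I$ if and only if $\ip v{X\beta}\le\Omega_w(\beta)$ for all such $\beta$; for the ``if'' direction, test vectors with entries in $\{0,\pm1\}$. So $\beta$ is optimal exactly when $\nu=y-X\beta$ lies in $K_I$ and $\ip\nu{X\beta}=\Omega_w(\beta)$.

In that case $\ip{v-\nu}{y-\nu}\le0$ for all $v\in K_I$, so $\nu$ is the projection of $y$. Since $K_I$ contains a neighborhood of the origin, $0<\|\nu\|\le1$. For $z=X_I^T\nu$, the second integrand in \eqref{eq:layers} is at most the first, and the integrals agree. Both integrands are right-continuous step functions, so they agree for every $a$. Removing one index from $J_a$, or adding one, and using $\nu\in K_I$ gives the two remaining bounds.
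\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $\nu=\nu(I)$, and let $w_*$ be the stated average. Take $\beta$ supported in $I'$ but not in $I$. The rearrangement inequality and Chebyshev's sum inequality give
\[
\Omega_w(\beta)\ge\Omega_w(\beta_I)+w_*\|\beta_{I'\setminus I}\|_1>\ip\nu{X\beta}.
\]
So the objective at $\beta$ exceeds $\frac12\|y-X\beta\|^2+\ip\nu{X\beta}\ge\ip\nu y-\frac12\|\nu\|^2$. By Lemma~\ref{lem:opt}, the last expression is the optimal value on $I$.
\end{proof}

\section{Proof of Lemma \ref{lem:slab}}
Almost surely any $d$ of the points span $\cS_\ell$. Suppose that, for a unit vector $u$, the set $J=\{j\in\cT:\sqrt d\,|\ip{x_j}u|>t_h\}$ has fewer than $h$ elements. The polytope
\[
\{v\in\cS_\ell:\ \sqrt d\,|\ip{x_j}v|\le t_h\ \text{ for all }j\in\cT\setminus J\}
\]
is bounded and contains $u$, so it has a vertex $v$ with $\|v\|\ge1$. This vertex is determined by $d$ of the points and $d$ signs. Fewer than $h$ of the other $m-d$ points have $\sqrt d\,|\ip{x_j}v|>t_h$.

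Fix the $d$ indices and signs, and condition on these points. If $\|v\|\ge1$, the number of other points exceeding the threshold is binomial with mean at least $(m-d)Q_d(t_h)=2h$. By Chernoff's bound it is less than $h$ with probability at most $e^{-h/4}$. There are at most $(2em/d)^d\le e^{h/8}$ choices of indices and signs.\qed

\section{Proof of Lemma \ref{lem:top}}
Let $\beta\ne0$ be a solution on $\cT$ with $|M|=b<r$. Consider the problem on $\cT\setminus M$ with the shifted weights $w'=(w_{b+1},w_{b+2},\dots)$. Let $\beta'$ be a solution and $\nu'$ its residual. Put $z=X_\cT^T\nu$ and $z'=X_\cT^T\nu'$.

Since $\sum_{j\in M}|z_j|=W_b$, any $i$ of the remaining $|z_j|$ sum to at most $W_{b+i}-W_b$. Together with Lemma~\ref{lem:opt} and \eqref{eq:layers}, this gives
\begin{gather*}
\ip z{\beta'}\le\Omega_{w'}(\beta')=\ip{z'}{\beta'},\qquad
\ip z\beta=W_b\|\beta\|_\infty+\Omega_{w'}(\beta_{\cT\setminus M}),\\
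\ip{z'}\beta\le\|\beta\|_\infty\sum_{j\in M}|z_j'|+\Omega_{w'}(\beta_{\cT\setminus M}).
\end{gather*}
Therefore
\[
0\le\|\nu-\nu'\|^2=\ip{z-z'}{\beta'-\beta}\le\|\beta\|_\infty\Big(\sum_{j\in M}|z'_j|-W_b\Big).
\]
Next, $\|\nu'\|\le R_h$ on $\cE_h$. This is clear for $h=\infty$. For finite $h$, at least $h-b>0$ of the indices supplied by $\cE_h$ lie outside $M$, so $(h-b)t_h\|\nu'\|/\sqrt d\le W_h-W_b\le(h-b)W_h/h$. As $W_b/b\ge W_r/r\ge R_h\omega$, we conclude that
\[
\sum_{j\in M}|\ip{x_j}{\nu'}|\ge b\,\omega\|\nu'\|.
\]
For a fixed set $M$ of size $b$, the vector $\nu'$ is independent of the points in $M$. For each choice of signs, the moment generating function bound shows that the signed sum reaches $b\omega\|\nu'\|$ with probability at most $e^{-bd\omega^2/2}=(\delta/(4N))^b$. There are at most $(2N)^b$ sets and signs. Summing over $b\ge1$ gives at most $\delta$.\qed

\section{Proof of Lemma \ref{lem:stable}}
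Let $J\subseteq I$. By stability, $I\cap D(I)=J$ if and only if $J\subseteq D(J)$ and $I\setminus J$ avoids $D(J)$. In that case $D(I)=D(J)$. For a sample $J$ of size $b$, let $F_b(dv)$ be the probability that $J\subseteq D(J)$ and that $D(J)$ has measure in $dv$. A sample of any size $m'$ then satisfies
\[
\P(a=b,\ V\in dv)=\binom{m'}b(1-v)^{m'-b}F_b(dv)\qquad(0\le b\le m'),
\]
and these measures have total mass one. Comparing the sizes $m$ and $m'$, we get for the sample of size $m$
\begin{equation}\label{eq:evalue}
\E\left[\frac{\binom{m'}a}{\binom ma}(1-V)^{m'-m}\,;\ V<1\right]\le1 .
\end{equation}
If $V=1$, then $a=m$ almost surely and both claims hold. Let $j=\lceil\epsilon m\rceil$.

For $m'=m+j$, the ratio of binomial coefficients is $\prod_{i=m+1}^{m'}(1-a/i)^{-1}\ge(1-a/m')^{-j}$. By \eqref{eq:evalue} and Markov's inequality, except with probability $e^{-\Lambda}$,
\[
1-a/m'\ge(1-V)e^{-\Lambda/j}\ge1-V-\Lambda/j .
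\]
The upper bound follows from $m'\le(1+\epsilon)m+1$ and $m'/j\le2/\epsilon$.

For $m'=m-j$, the ratio is $\prod_{i=m'+1}^m(1-a/i)_+\ge(1-a/(m'+1))_+^j$. So, except with probability $e^{-\Lambda}$,
\[
1-V\ge\Big(1-\frac a{m'+1}\Big)_+e^{-\Lambda/j}\ge1-\frac a{m'+1}-\frac\Lambda j .
\]
The lower bound follows from $(1-\epsilon)m\le m'+1\le m$.\qed

\section{Proof of Lemma \ref{lem:H}}
Given $y$, the summands of $H(v)$ are independent copies of $(\xi/v-1)_+$. The density of $\xi$ at $a\in[0,\sqrt d)$ is proportional to $(1-a^2/d)^{(d-3)/2}$, which is log-concave. Hence, given $\xi>v$, the excess $\xi-v$ has increasing hazard rate. A nonnegative variable with increasing hazard rate and mean one has $i$-th moment at most $i!$ \cite{bmp}.

Put $Q=Q_d(v)$ and $Y=(\xi-v)_+/\E[\xi-v\mid\xi>v]$. Then $\E Y=Q$ and $\E Y^i\le i!\,Q$. For $0<\theta<1$ this gives
\[
\E e^{\theta Y}\le e^{Q\theta/(1-\theta)},\qquad \E e^{-\theta Y}\le e^{-Q\theta+Q\theta^2}.
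\]
Chernoff's method with $\theta=1-(1+\epsilon)^{-1/2}$ bounds the upper tail by $e^{-mQ(\sqrt{1+\epsilon}-1)^2}\le e^{-\epsilon^2mQ/6}$. With $\theta=\epsilon/2$ it bounds the lower tail by $e^{-\epsilon^2mQ/4}$.\qed

\section{Proof details of Theorem \ref{thm:sharp} continued}\label{app:lower}
It remains to prove the converse in (b). The residual directions of different seeds may now be arbitrarily correlated, and the next lemma handles this.

\begin{lemma}[cf.\ \cite{cck}]\label{lem:max}
Let $G=\max_i\ip g{e_i}$, for finitely many unit vectors $e_i$ and a standard Gaussian vector $g$. Then $\P(G>v)/\bar\Phi(v)$ is nondecreasing in $v\in\R$.
\end{lemma}
\begin{proof}
Remove repetitions, so that the maximizer is almost surely unique. Given $\ip g{e_i}=a$, the maximizer is $i$ with probability
\[
f_i(a)=\P\Big(\ip{g-\ip g{e_i}e_i}{e_j}\le a(1-\ip{e_i}{e_j})\ \text{ for all }j\Big),
\]
which is nondecreasing in $a$. The ratio equals $\E[\sum_if_i(Z)\mid Z>v]$ for a standard normal $Z$.
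\end{proof}

Let $\alpha_{\ell\ell'}=\alpha$, and condition on the seed indices. For a seed $i$ in cluster $\ell$, consider its problem on the other points of that cluster, with residual $\nu_i$ and direction $u_i$. The solution set is convex, so some solution has a support containing the supports of all the others. Let $s_i$ be its size. Let $\cB$ be the set of these seeds with $s_i\ge1$, and put $T_i=\sqrt d\,w_{s_i}/\|\nu_i\|$ for $i\in\cB$. All these quantities depend only on cluster $\ell$.

Suppose the graph is exact. Then each seed has a solution without false discoveries, so every solution of its restricted problem also solves the full problem. Also, every point that is not a seed is selected by a seed of its own cluster. Lemma~\ref{lem:opt} therefore gives:
\begin{enumerate}\itemsep0pt
\item[(I)] every non-seed point of cluster $\ell$ lies in $D=\bigcup_{i\in\cB}\{x:\sqrt d\,|\ip x{u_i}|\ge T_i\}$;
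\item[(II)] every point $x$ of cluster $\ell'$ has $\sqrt d\,|\ip x{u_i}|\le T_i$ for all $i\in\cB$.
\end{enumerate}
We show that (I) and (II) hold together with probability tending to zero. Below, $o_*$ denotes nonnegative deterministic quantities that are $o(\sqrt{\log N})$ and do not depend on the weights.

\medskip\noindent\emph{Step 1: (I) forces a large Gaussian width.}
Condition on the positions of the seeds. The rule \eqref{eq:rule} remains stable when fixed columns are always included, and a union of stable rules is stable. Assign a number $b_i\in\{0,\dots,m\}$ to each seed of the cluster. Take the union, over seeds with $b_i\ge1$, of the rules with response $x_i$, weights $w^{(b_i)}$ and level $w_{b_i}$. This is a stable rule on the non-seed points, and for $b_i=s_i$ its value is $D$.

There are at most $N^k$ assignments. Apply Lemma~\ref{lem:stable} to each, with $\epsilon=1$ and $\Lambda=(k+1)\log N=o(N/L)$. For large $N$, outside an event of probability $1/N$, (I) implies that $D$ has measure at least $1/3$ on the sphere of $\cS_\ell$.

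Assume this, and let $\bar t=\sqrt{2\log(24k)}$. By \eqref{eq:tail}, the seeds with $T_i>\bar t$ contribute measure at most $1/12$. So there is an integer $\theta\in[0,\bar t]$ such that the seeds in $\cB'=\{i\in\cB:\theta\le T_i<\theta+1\}$ cover measure at least $1/(4(\bar t+1))$.

Let $g$ be an independent standard Gaussian vector in $\cS_\ell$. Since $d/\log N\to\infty$, we have $\|g\|=(1+o(1))\sqrt d$ except with probability $2N^{-4}$. Thus $\max_{i\in\cB'}|\ip g{u_i}|\ge\theta-o_*$ with probability at least $1/(5(\bar t+1))$ over $g$. The maximum is $1$-Lipschitz in $g$, so Gaussian concentration yields
\[
\E_g\max_{i\in\cB'}|\ip g{u_i}|\ge\theta-o_* .
\]

\noindent\emph{Step 2: the width transfers to $\cS_{\ell'}$.}
We no longer condition on the positions of the seeds. By rotation invariance, each vector $v=u_i\pm u_{i'}$, including $2u_i$, has a uniform direction given that it is nonzero. Apply \eqref{eq:proj} with $\delta=N^{-3}$. With probability $1-O(1/N)$, all these vectors satisfy $\alpha^-\|v\|\le\|U_{\ell'}^Tv\|\le\alpha^+\|v\|$, where $\alpha^\pm=\alpha^\pm_{\ell\ell'}=\alpha+o(1)$. Condition on a realization of cluster $\ell$ for which this and the conclusion of Step 1 hold.

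Let $g'$ be standard Gaussian in $\R^d$, and put
\[
e_i=\frac{U_{\ell'}^Tu_i}{\|U_{\ell'}^Tu_i\|},\qquad G=\max_{i\in\cB'}|\ip{g'}{e_i}|.
\]
The Sudakov--Fernique inequality \cite{vershynin} says that increasing all pairwise $L^2$ distances of a centered Gaussian family does not decrease its expected maximum. Applied to the families indexed by $\pm u_i$, it gives
\[
\E G\ge\frac1{\alpha^+}\,\E\max_{i\in\cB'}|\ip{g'}{U_{\ell'}^Tu_i}|\ge\frac{\alpha^-}{\alpha^+}\,\E\max_{i\in\cB'}|\ip g{u_i}|\ge\theta-o_* .
\]
By concentration, $\P(G>v_1)\ge1/2$ for some $v_1=\theta-o_*$.

\medskip\noindent\emph{Step 3: (II) fails.}
A point of cluster $\ell'$ is distributed as $U_{\ell'}g'/\|g'\|$. It violates (II) if $\|g'\|\le(1+\omega_0)\sqrt d$ and $G>v_2$, where
\[
v_2=(1+\omega_0)(\theta+1)/\alpha^-=\theta/\alpha+o_*\ \ge\ v_1 .
\]
By Lemma~\ref{lem:max} for the vectors $\pm e_i$, this has probability at least
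\[
\frac{\bar\Phi(v_2)}{2\bar\Phi(v_1)}-N^{-4}\ \ge\ e^{-(\alpha^{-2}-1)\theta^2/2}N^{-o(1)}-N^{-4}\ \ge\ N^{-\gamma(\alpha^{-2}-1)-o(1)}-N^{-4}.
\]
The last step uses $\theta^2/2\le\log(24k)$. The hypothesis $\gamma<\alpha^2/(1-\alpha^2)$ says that $\gamma(\alpha^{-2}-1)<1$. Cluster $\ell'$ has $N^{1-o(1)}$ independent points, so one of them violates (II) with probability tending to one.\qed

\section{Rescaling the weights}\label{app:scale}
In the proofs of attainability in (a) and (b), assume $d\le N^{1-\gamma}$ and multiply the weights by $\kappa\in(0,1]$, which may depend on $N$. This leaves $t$, $p$ and $r$ unchanged and gives $c=\kappa(1-2\epsilon)$. Take $h=\lfloor(m-d)p/2\rfloor=N^{1-\gamma'+o(1)}$. It is admissible for large $N$, and $t_h\ge t$.

For $d\ge6$, the logarithmic derivative of the density of $\xi$ is at most $-t/2$ beyond $t$. So $\E(\xi-t)_+\le2p/t$. It follows that $r=o(h)$ and $\Gamma/(h\lambda)=O(t^{-2})$, and hence $R_h\le(1+o(1))c$. Condition \eqref{eq:cond1} holds because \eqref{eq:tcond} held with a fixed multiplicative margin. Condition \eqref{eq:cond2} holds because the rescaled value of $\Gamma/r$ is at least $2\kappa\omega$. Finally $\eta\to0$, so Theorems~\ref{thm:true} and~\ref{thm:graph} apply as before.\qed

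\end{document}
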